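# Adaptive Rate-Optimal Testing for White Noise under Arbitrary Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guay, Guerre and Lazarová (2013) select the order of a studentized Box–Pierce statistic with a penalty slightly above $(2\ln\ln n)^{1/2}$. This paper asks which penalty is needed when the noise has symmetric signs and nothing is known about its volatility. The smallest valid penalty has exact order $\ln\ln n$. With any multiple of $(\ln\ln n)^{1/2}$, the size of the test can tend to one, even for independent Gaussian observations. Standardizing the statistic by its quadratic variation restores the threshold $(2\ln\ln n)^{1/2}$, over all $n-1$ lags and with no moment, mixing or stationarity condition. The resulting test is adaptive rate-optimal.

## 1. Introduction

White noise tests are often applied to series with unstable variance and heavy tails. A standard precaution is to divide each sample autocovariance by its own standard error. For a fixed number of lags, this is justified under increasingly general heteroskedasticity by Lobato, Nankervis and Savin (2001), Dalla, Giraitis and Phillips (2022) and Giraitis, Li and Phillips (2024). For independent symmetric observations, Dufour, Farhat and Hallin (2006) bound the distribution of a single autocorrelation without any moment condition. The theory for a growing number of lags in Hong (1996), Shao (2011) and Xiao and Wu (2014) relies on stationarity and at least four moments. So do the data-driven tests of Escanciano and Lobato (2009) and Hill and Motegi (2020).

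Guay, Guerre and Lazarová (2013, henceforth GGL) choose the number of lags by penalizing the centered statistic with $\gamma_n$ times its nominal standard deviation. They show that $\gamma_n$ slightly above $(2\ln\ln n)^{1/2}$ controls the level and gives an adaptive rate-optimal test. Their proof requires stationarity, weak dependence, more than twelve moments and $o(n^{1/2})$ lags. In their simulations, however, the studentized test searches over all lags and is generally not oversized, even when the fourth moment is infinite.

This raises the question of whether studentization protects the order selection against *every* volatility path, as it protects a single autocorrelation. We answer it under the sole assumption that the signs are symmetric given the magnitudes. A universal penalty exists, but its order is $\ln\ln n$, the square of the order proposed by GGL.

The reason can be seen in an example. Let $B$ be a set of $m$ dates in an interval of length $p\asymp m^2$, with distinct pairwise differences. Suppose volatility is very high on $B$ and on a distant translate of $B$. Let $\eta_b$ be the product of the signs at the two copies of $b$. The squared studentized autocovariance at lag $b'-b$ is then about $1+\eta_b\eta_{b'}$. These lags contribute
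$$\sum_{b<b'}\eta_b\eta_{b'}=\frac m2\Big\{\Big(m^{-1/2}\sum_b\eta_b\Big)^2-1\Big\}$$
to the centered statistic. This term has the usual order $p^{1/2}$, but chi-square tails. Its maximum over many scales is therefore much larger than a Gaussian maximum.

A larger penalty costs power, and our second contribution is to avoid this cost. The centered statistic is a martingale in time. When its quadratic variation enters the penalty, the threshold $(2\ln\ln n)^{1/2}$ is valid for every volatility path, and the optimal detection rate is retained. We also show that the original selection remains valid under mild moment conditions, which cover the Student and ARCH designs of GGL.

Section 2 defines the tests. Section 3 studies their level and Section 4 their power. Section 5 concludes. Proofs are in the two supplementary sections.

## 2. Construction of the tests and critical values

The variables $u_1,\dots,u_n$ are observed and almost surely nonzero, and $n\ge16$. Write $\ell=\ln\ln n$.

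**Assumption S (Symmetry).** $u_t=\varepsilon_t|u_t|$, where the $\varepsilon_t$ are independent fair signs, independent of $(|u_1|,\dots,|u_n|)$.

Let $\mathcal S_n$ be the set of such distributions. It contains all independent symmetric sequences. With symmetric innovations, it also contains GARCH processes and stochastic volatility models without leverage, stationary or not. Conditioning on magnitudes is a classical device, used by Dufour et al. (2006) and, for adaptive testing in regression, by Rohde (2008).

For $1\le j<t\le n$, define
$$w_j=\sum_{t=j+1}^nu_t^2u_{t-j}^2,\qquad x_{jt}=\frac{u_tu_{t-j}}{w_j^{1/2}},\qquad T_j=\sum_tx_{jt},\qquad \omega_j=1-\frac jn,$$
with $x_{jt}=0$ for $t\le j$. The studentized Box–Pierce statistic, its centered increment and the nominal variance are
$$S_p=\sum_{j=1}^p\omega_jT_j^2,\qquad Z_p=\sum_{j=2}^p\omega_j(T_j^2-1),\qquad V^2(p)=2\sum_{j=2}^p\omega_j^2 .$$
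Counting the lags $j\le n/2$ shows that $p/8\le V^2(p)\le2p$ for $2\le p<n$. Given a maximal order $\bar p_n\le n-1$, the GGL rule selects the smallest maximizer
$$\hat p=\arg\max_{1\le p\le\bar p_n}\{Z_p-\gamma_nV(p)\}.$$

The new rule uses the decomposition $Z_p=\sum_td_t(p)$ and its quadratic variation $W^2(p)$, where
$$d_t(p)=2\sum_{j=2}^p\omega_jx_{jt}\sum_{s<t}x_{js},\qquad W^2(p)=\sum_{t=1}^nd_t^2(p).$$
It selects the smallest maximizer
$$\tilde p=\arg\max_{1\le p\le\bar p_n}\{Z_p-\gamma_n\widetilde V(p)\},\qquad \widetilde V(p)=\begin{cases}V(p),&p\le\ln n,\\ \max\{V(p),W(p)\},&p>\ln n.\end{cases}$$

Let $\hat z(\alpha)$ be the $1-\alpha$ quantile of $S_1$ when the signs are redrawn and the magnitudes are held fixed. By (A.2) below, $\hat z(\alpha)\le2\ln(2/\alpha)$. The two tests reject when $S_{\hat p}>\hat z(\alpha)$ and when $S_{\tilde p}>\hat z(\alpha)$.

Under Assumption S, the size of each test is at most $\alpha$ plus the probability of selecting an order other than one. Conversely, such a selection makes the statistic exceed $\gamma_n/2$. When $\gamma_n\to\infty$, it thus leads asymptotically to rejection for any critical value that is bounded in probability.

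GGL use centered variance estimates. Their statistic is
$$\hat S_p^*=\sum_{j\le p}\frac{\omega_jT_j^2}{1-T_j^2/(n-j)},$$
which is infinite at $p=n-1$. Let $\hat p^*$ be the order it selects.

**Proposition 1.** *If $\hat p^*=1$ then $\hat p=1$, and if $\hat p=1$ then $\tilde p=1$. If $n-\bar p_n\to\infty$, then $\max_{p\le\bar p_n}|\hat S_p^*-S_p|=O_{\mathbb P}(1)$ uniformly over $\mathcal S_n$.*

Hence Theorems 2 and 4 below also hold for $\hat p^*$ when $n-\bar p_n\to\infty$, after enlarging $\Gamma_1$ if necessary. Moreover, $\mathbb P(\tilde p=1)\to1$ whenever GGL's results give $\mathbb P(\hat p^*=1)\to1$, whether or not Assumption S holds.

The remaining assumptions are used only where indicated.

**Assumption P (Order).** $\liminf\ln\bar p_n/\ln n>0$.

**Assumption M (Moments).** For some $\nu>0$, one of the following holds.

1. $u_t=\sigma_te_t$, where the $e_t$ are i.i.d. with a fixed distribution, the $\sigma_t\ge1$ are arbitrary random variables, and $n^{-1}\sum_t\mathbb E|u_t|^{4+\nu}=O(1)$.
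2. $\{u_t\}$ is a fixed strictly stationary, geometrically $\beta$-mixing process with $\mathbb E|u_t|^{2+\nu}<\infty$.

**Assumption R (Regularity of the alternative).** For each $n$, $\{u_t\}=\{u_{t,n}\}$ is strictly stationary with mean zero and autocovariances $R_j$. Its cumulants of orders 2 to 8 are absolutely summable, with sums bounded in $n$. The quantities $R_0$ and $\mathbb E[u_t^2u_{t-j}^2]$, $1\le j\le\bar p_n$, are bounded away from zero.

Assumption R follows from the assumption of the same name in GGL.

## 3. Asymptotic level and choice of the penalty

The first result is a finite-sample inequality that holds for every volatility path. Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

**Theorem 1.** *Under Assumption S, $\mathbb EZ_p=0$ and $\mathbb EZ_p^2\le2V^2(p)$. There is an absolute constant $C$ such that, for all $m<n$ and $q\ge4$,*
$$\Big\|\max_{p\le m}|Z_p|\Big\|_q\le C\,(q\,m^{1/2}+q^2).$$

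Since $Z_p$ has degree four in the signs, hypercontractivity alone gives $q^2m^{1/2}$, and hence a penalty $(\ln\ln n)^2$. The next theorem shows that the improvement in Theorem 1 yields the right order.

**Theorem 2.** *There are absolute constants $0<\Gamma_0<\Gamma_1$ with the following properties.*

*(i) If $\gamma_n\ge\Gamma_1\ln\ln n$, then $\sup_{\mathcal S_n}\mathbb P(\hat p\ne1)\to0$ for any $\bar p_n\le n-1$.*

*(ii) Let $\gamma_n\le\Gamma_0\ln\ln n$ and let Assumption P hold. There are constants $\sigma_{t,n}\ge1$, with $n^{-1}\sum_t\sigma_{t,n}^r\to1$ for every $0<r<4$, such that $\mathbb P(\hat p\ne1)\to1$ for independent $u_t\sim N(0,\sigma_{t,n}^2)$.*

*(iii) Under the conditions of (ii), there is also a single strictly stationary ergodic process, satisfying Assumption S and having finite moments of every order below four, for which $\limsup\mathbb P(\hat p\ne1)=1$.*

Thus no calibration of the constant in $\gamma_n=\gamma(2\ln\ln n)^{1/2}$ makes the original test valid over $\mathcal S_n$. The failure lies in the tails, because the variance is never more than twice its nominal value. The quadratic variation corrects these tails.

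**Theorem 3.** *Let $\delta\in(0,1)$.*

*(i) If $\gamma_n\ge(1+\delta)(2\ln\ln n)^{1/2}$, then $\sup_{\mathcal S_n}\mathbb P(\tilde p\ne1)\to0$ for any $\bar p_n\le n-1$. In particular,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal S_n}\mathbb P\big(S_{\tilde p}>\hat z(\alpha)\big)\le\alpha .$$

*(ii) If $\gamma_n\le(1-\delta)(2\ln\ln n)^{1/2}$ and Assumption P holds, then $\sup_{\mathcal S_n}\mathbb P(\tilde p\ne1)\to1$.*

We conclude this section with cases where the correction is unnecessary.

**Theorem 4.** *Let Assumptions S and M hold, and let $\gamma_n\ge(1+\delta)(2\ln\ln n)^{1/2}$ for some $\delta>0$. Then $\mathbb P(\hat p\ne1)\to0$ for any $\bar p_n\le n-1$.*

By Theorem 2(ii), the exponent in Assumption M-1 cannot be lowered below four. Assumption M-2 covers i.i.d. Student noise with three degrees of freedom. It also covers Gaussian ARCH(1) and GARCH(1,1) processes with finite variance; see Francq and Zakoïan (2006) for their mixing. This includes the ARCH coefficient 0.9 used by GGL.

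## 4. Consistency and adaptive rate-optimality

Following GGL, let $N_n$ be the number of lags $j\in[1,P_n]$ with $|R_j/R_0|\ge\rho_n$. Neither $P_n$ nor $\rho_n$ is known to the user.

**Theorem 5.** *Let Assumption R hold, with $1\le\gamma_n=O((\ln n)^{1/2})$, $P_n\le\bar p_n$ and $P_n=o(n)$. Both tests are consistent if*
$$\frac{n\sum_{j=1}^{P_n}R_j^2}{\gamma_nP_n^{1/2}}\to\infty,\qquad\text{and in particular if}\qquad\frac{nN_n\rho_n^2}{\gamma_nP_n^{1/2}}\to\infty .$$

Theorem 5 of GGL provides the matching lower bound. For any $\kappa_n\to0$, there are Gaussian alternatives with $nN_n\rho_n^2\ge\kappa_n(P_n\ln\ln n)^{1/2}$ that no asymptotically level-$\alpha$ test detects. Its proof uses only Gaussian white noise as the null, and this distribution belongs to $\mathcal S_n$.

The test based on $\tilde p$ with $\gamma_n=(1+\delta)(2\ln\ln n)^{1/2}$ is therefore adaptive rate-optimal. Validity under arbitrary volatility costs nothing in the detection rate. Compared with GGL's consistency theorem, Theorem 5 allows a larger $P_n$, but it asks the ratio to diverge where they need only a large constant.

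## 5. Concluding remarks

Over all sign-symmetric noises, the GGL rule needs a penalty of order $\ln\ln n$. After standardization by the quadratic variation, the exact threshold is $(2\ln\ln n)^{1/2}$. The constants $\Gamma_0$ and $\Gamma_1$ given by the proofs are far apart, and no claim is made about the size distortion in moderate samples. Estimated residuals are not covered.

Assumption S cannot be weakened to conditional symmetry given the past. Let $m=\lfloor(n-2)/4\rfloor$, $t_0=m+1$, $t_1=3m+2$ and $u_t=\sigma_t\varepsilon_t$. Define the predictable volatility as follows:

- $\sigma_{t_0}=\sigma_{t_1}=H$, and $\sigma_{t_0\pm j}=1$ for $1\le j\le m$;
- $\sigma_{t_1+j}=1$ if $1\le j\le m$ and $\varepsilon_{t_0+j}\ne\varepsilon_{t_0-j}$;
- $\sigma_t=1/H$ at all other dates.

As $H\to\infty$, the $T_j^2$, $j\le m$, become i.i.d. uniform on $\{2,1/3\}$, with mean $7/6$, while $W^2(m)\le m$ in the limit. With $\bar p_n=n-1$, both rules then need a penalty of order at least $n^{1/2}$.

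## Supplementary Material A: proofs of main results

The positive constants $c$ and $C$ may change between occurrences. They are absolute, except for dependence on $\delta$ and on Assumptions M and R where these are in force. Write $a_{jt}=|x_{jt}|$, so that $\sum_ta_{jt}^2=1$. Under Assumption S, $\mathbb E_\varepsilon$ denotes expectation given the magnitudes.

Two standard facts are used. First, a polynomial $f$ of degree at most $k$ in independent fair signs satisfies Bonami's inequality (O'Donnell, 2014, Theorem 9.21):
$$\|f\|_q\le q^{k/2}\|f\|_2,\qquad q\ge2.\tag{A.1}$$
By Minkowski's inequality, this extends to polynomials with values in a Euclidean space.

Second, if $d_t=\varepsilon_tb_t$ and $b_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$, then for $z,v>0$
$$\mathbb P\Big(\sum d_t\ge z,\ \sum d_t^2\le v^2\Big)\le e^{-z^2/(2v^2)}.\tag{A.2}$$
This follows from $\mathbb E\exp(\lambda\sum d_t-\lambda^2\sum d_t^2/2)\le1$; see de la Peña (1999). Given the magnitudes, it applies to both $T_j$ and $Z_p$.

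The following lemmas are proved in Supplementary Material B. Lemmas A.1, A.3 and A.4 are stated under Assumption S. Lemma A.3 is deduced from Theorem 1, whose proof uses only Lemmas A.1 and A.2.

**Lemma A.1.** *Let $F=2\sum_{j\in J}\sum_{s<t}\theta_{jst}x_{js}x_{jt}$, where the $\theta_{jst}\in[-1,1]$ depend only on the magnitudes. Then $\mathbb E_\varepsilon F=0$ and*
$$\mathbb E_\varepsilon F^2\le8\sum_{j\in J}\sum_{s<t}\theta_{jst}^2a_{js}^2a_{jt}^2\le4|J|.$$

**Lemma A.2** (a form of Móricz's (1976) inequality). *Let $q\ge4$ and $g_i\ge0$. If random vectors $Y_1,\dots,Y_m$ satisfy $\|\sum_{i\in J}Y_i\|_q^2\le\sum_{i\in J}g_i$ for every interval $J$, then*
$$\Big\|\max_{k\le m}|Y_1+\dots+Y_k|\Big\|_q\le7\Big(\sum_{i\le m}g_i\Big)^{1/2}.$$

**Lemma A.3.** *Suppose $\mathcal P\subset[2,n-1]$ meets at most $D$ of the dyadic blocks $(2^{k-1},2^k]$. Then, for $\gamma\ge1$,*
$$\mathbb P\Big(\max_{p\in\mathcal P}Z_p/V(p)>\gamma\Big)\le C\big(De^{-c\gamma}+e^{-c\sqrt\gamma}\big).$$
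*In particular, this probability tends to zero if $D=O(\ell)$ and $\gamma\ge\ell^{1/2}$.*

**Lemma A.4.** *There are a deterministic grid $\mathcal G$ of $O(\ell^6\ln n)$ integers and a map $p\mapsto g(p)\in\mathcal G$, with $\max(2,p/2)\le g(p)\le p$, such that, with probability $1-O(\ell^6/\ln n)$ uniformly over $\mathcal S_n$,*
$$|Z_p-Z_{g(p)}|+|W(p)-W(g(p))|\le CV(g(p))/\ell\qquad\text{for all }2\le p<n.$$

For the last lemma, let $y_{jt}=u_tu_{t-j}\mathbb I(t>j)$, $M_{jt}=\sum_{s<t}y_{js}$ and $M_j=M_{j,n+1}$. Let $\lambda_j=\omega_j/\mathbb Ew_j$, which has exact order $1/n$ under Assumption R.

**Lemma A.5.** *Let Assumption R hold, $p\le\min(\bar p_n,n/2)$ and $\mu=n\sum_{j=1}^pR_j^2$.*

*(a) For $j\le p$, $\operatorname{Var}(w_j)\le Cn$ and $\mathbb E(M_j-\mathbb EM_j)^4\le Cn^2$.*

*(b) $Q_0=\sum_{j=1}^p\lambda_j(M_j^2-\mathbb Ew_j)$ has mean at least $c\mu-C$ and variance at most $C(p+\mu)$.*

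*(c) For constants $|b_j|\le1$ and $t\le n$, $\mathbb E\big(\sum_{j=1}^pb_jy_{jt}M_{jt}\big)^2\le Cn(p+\mu)$.*

### A.1. Proof of Proposition 1

Each term of $\hat S_p^*$ is at least the corresponding term of $S_p$, and $\widetilde V\ge V$. This gives both implications.

By (A.2), $\mathbb P(T_j^2\ge z)\le2e^{-z/2}$. Hence $T_j^2\le(n-j)/2$ for all $j\le\bar p_n$, outside an event of probability at most $\sum_{i\ge n-\bar p_n}2e^{-i/4}\to0$. In that case $0\le\hat S_p^*-S_p\le(2/n)\sum_{j<n}T_j^4$, and the upper bound has bounded expectation. $\square$

### A.2. Proof of Theorem 1

Condition on the magnitudes. The mean and variance bounds follow from Lemma A.1 with $\theta_{jst}=\omega_j$. Let $N=\|\max_{p\le m}|Z_p|\|_q$, which is finite.

Write $Z_p=\sum_{j=2}^p\omega_j\sum_{s\ne t}x_{js}x_{jt}=A_p+B_p$, where $A_p$ collects the terms with $|t-s|=j$. These terms have degree two. Hence (A.1) and Lemmas A.1 and A.2 give $\|\max_{p\le m}|A_p|\|_q\le14q\sqrt m$.

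In each term of $B_p$, the four dates $s,s-j,t,t-j$ are distinct. We use the standard decoupling by a random subset (see Vershynin, 2018, Section 6.1). For a set $I$ of dates, let $T_j^I=\sum_tx_{jt}\mathbb I(t\in I,\ t-j\in I)$. Averaging over a uniformly chosen $I$ gives
$$B_p=16\,\mathbb E_I\sum_{j=2}^p\omega_jT_j^IT_j^{I^c}.$$

Fix $I$ and the signs on $I^c$. The $T_j^I$ are then orthogonal polynomials of degree two with variance at most one. Apply (A.1) and Lemma A.2, and then integrate over the signs on $I^c$:
$$\Big\|\max_{p\le m}\Big|\sum_{j=2}^p\omega_jT_j^IT_j^{I^c}\Big|\Big\|_q\le7q\,\Big\|\Big(\sum_{j=2}^m\omega_j^2(T_j^{I^c})^2\Big)^{1/2}\Big\|_q .$$

Now $T_j^{I^c}$ is the conditional expectation of $T_j$ given the signs on $I^c$. Also $\sum_{j=2}^m\omega_j^2T_j^2\le m+Z_m$. By Jensen's inequality, the last norm is therefore at most $(m+N)^{1/2}$. Consequently,
$$N\le126q\sqrt m+112q\sqrt N\le126q\sqrt m+\tfrac12N+\tfrac12(112q)^2 .$$
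Rearranging gives the result. $\square$

### A.3. Proof of Theorem 2

Part (i) is Lemma A.3 with $D=O(\ln n)$. Parts (ii) and (iii) rest on one construction.

**Step 1: the volatility pattern.** Let $K=\lfloor(\ln n)^{1/3}\rfloor$, and for $0\le k\le K$ let $m_k=8^k$ and $p_k=8m_k^2$. Then $p_K^K=n^{o(1)}$, and $p_K\le\bar p_n$ for large $n$.

For a prime $r$, the integers $2ri+(i^2\bmod r)$, $0\le i<r$, have distinct positive differences (Erdős and Turán, 1941). Taking $r\in[m_k,2m_k]$ gives a set $B_k\subset[0,p_k]$ of $m_k$ integers with this property.

For $1\le k\le K$, the *episodes of level $k$* are:

- two translates of $B_k$;
- one translate of $\{0,j\}$ for each $j\in(p_{k-1},p_k]$ that is not a difference of $B_k$.

Place all episodes one after another, with gaps of $p_K+1$. They contain at most $3p_K$ dates, called *special*. They fit in a window of length $O(p_K^2)$, which may lie anywhere in $[1,n]$.

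Let $u_t=\sigma_te_t$ with i.i.d. standard normal $e_t$. At the dates of level $k$, set
$$\sigma_t=H_k=n^{1/4}p_K^{4(K+1-k)}=n^{1/4+o(1)}.$$
At the other dates, allow any constants $\sigma_t\in[1,K]$.

**Step 2: reduction to the dominant pairs.** Let $j\in(p_{k-1},p_k]$. No episode of level below $k$ contains two dates at distance $j$. Level $k$ contains one or two such pairs, which we call *dominant*. For large $n$, the sum of $\sigma_t^2\sigma_{t-j}^2$ over all other pairs is at most
$$3p_KH_k^4p_K^{-16}+6p_KK^2H_1^2+nK^4\le5p_K^{-15}H_k^4 .$$
The three terms correspond to pairs with two, one and no special dates. The inequality uses $H_k^4p_K^{-16}\ge n$.

Let $A_j$ be the sum, and $D_j^2$ the sum of squares, of $e_te_{t-j}$ over the dominant pairs. Then
$$T_j=\frac{A_j+r_j}{(D_j^2+r_j')^{1/2}},\qquad r_j'\ge0,\qquad\mathbb Er_j^2=\mathbb Er_j'\le5p_K^{-15}.$$
Since $|A_j|\le\sqrt2D_j$, we have $|T_j-A_j/D_j|\le|r_j|/D_j+r_j'/D_j^2$.

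With probability $1-O(1/p_K)$, $|e_t|\ge p_K^{-2}$ at every special date, so that every $D_j\ge p_K^{-4}$. It follows that
$$\sum_{p_0<j\le p_K}|T_j^2-A_j^2/D_j^2|=o_{\mathbb P}(1).$$
Replacing $\omega_j$ by one costs $O(p_K^2/n)$, and the lags $j\le p_0=8$ contribute $O_{\mathbb P}(1)$. Hence, uniformly in $k$,
$$Z_{p_k}=Y_1+\dots+Y_k+O_{\mathbb P}(1),\qquad Y_k=\sum_{p_{k-1}<j\le p_k}\big(A_j^2/D_j^2-1\big).\tag{A.3}$$
The $Y_k$ are independent.

**Step 3: the upper tail of $Y_k$.** Write $m=m_k$. Let $\eta_b$ be the product of the signs at the two copies of $b\in B_k$. Lags with a single dominant pair contribute zero, so
$$Y_k=\sum_{b,b'\in B_k:\ b'-b>p_{k-1}}\theta_{bb'}\eta_b\eta_{b'},\qquad\theta_{bb'}=\frac{2|\xi\xi'|}{\xi^2+\xi'^2},$$
where $\xi,\xi'$ are the two dominant products at lag $b'-b$. The $\theta_{bb'}$ lie in $[0,1]$, are independent of the signs, and have a common mean $\theta_0>0$, which is an absolute constant.

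The differences of $B_k$ are distinct, so the sum has at least $\binom m2-m^2/8\ge m(m-1)/4$ terms. Also $\mathbb EY_k=0$ and $\mathbb EY_k^2\le m^2/2$.

Let $U=m^{-1/2}\sum_b\eta_b$, $x=\frac14\ln K$ and $\pi=\mathbb P(U^2\ge1+x)$. By exchangeability, $\mathbb E[\eta_b\eta_{b'}\mid U]=(U^2-1)/(m-1)$. Together with the Cauchy–Schwarz inequality, this gives
$$\frac{\theta_0mx\pi}4\le\mathbb E\big[Y_k\mathbb I(U^2\ge1+x)\big]\le\frac{\theta_0mx\pi}8+m\,\mathbb P\Big(Y_k>\frac{\theta_0mx}8\Big)^{1/2}.$$
For $k>K/2$ and large $n$, the Berry–Esseen theorem gives $\pi\ge K^{-1/4}$. Since $x\to\infty$, we obtain
$$\mathbb P(Y_k>\theta_0m_kx/8)\ge K^{-1/2}.$$

**Step 4: proof of (ii).** By independence, with probability tending to one some $k>K/2$ has $Y_k>\theta_0m_kx/8$. Let $\kappa$ be the largest such $k$.

The event $\{\kappa=k\}$ is independent of $Y_1+\dots+Y_{k-1}$, whose second moment is at most $m_k^2$. Hence $Y_1+\dots+Y_{\kappa-1}=O_{\mathbb P}(m_\kappa)$. Since $V(p_k)\le4m_k$, (A.3) yields
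$$Z_{p_\kappa}/V(p_\kappa)\ge\theta_0x/32-O_{\mathbb P}(1),\qquad x\sim\ell/12 .$$
Thus $\mathbb P(\hat p\ne1)\to1$ with $\Gamma_0=\theta_0/400$. The convergence is uniform in the position of the window and in the nonspecial volatilities. Setting the latter equal to one gives $n^{-1}\sum_t\sigma_t^r=1+O(n^{r/4-1+o(1)})$, which proves (ii).

**Step 5: proof of (iii).** Take rapidly increasing primes $n_i$. Let $s^{(i)}$ be the $n_i$-periodic extension of the volatility sequence in (ii) for sample size $n_i$. Let the $\tau_i$ be independent and uniform modulo $n_i$, and independent of $\{e_t\}$. Put
$$\sigma_t=\sup_is^{(i)}_{t+\tau_i},\qquad u_t=\sigma_te_t .$$
For $r<4$, $\mathbb E\sigma_t^r\le1+\sum_in_i^{r/4-1+o(1)}<\infty$. The rotation by one on $\prod_i\mathbb Z/n_i\mathbb Z$ is ergodic, and so is its product with an i.i.d. shift. Hence $\{u_t\}$ is stationary and ergodic.

Consider sample size $n=n_i$. If the primes grow fast enough, the earlier patterns are bounded by $K$. With probability tending to one, no special date of a later pattern falls in $[1,n]$, and the window of pattern $i$ appears once and uncut. Step 4 then applies conditionally on the $\tau$'s. $\square$

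### A.4. Proof of Theorem 3

**(i)** The orders $p\le\ln n$ are handled by Lemma A.3. For the others, put
$$\bar V=\max(V,W),\qquad x=(1+\delta/2)(2\ell)^{1/2},\qquad\rho=1+\delta/4,\qquad\beta=(1+\delta/2)^2/\rho^2>1.$$
On the event of Lemma A.4, $\bar V(p)\ge(1-C/\ell)\bar V(g(p))$. For large $n$, the inequality $Z_p>\gamma_n\bar V(p)$ therefore implies $Z_g\ge x\bar V(g)$ at $g=g(p)$.

Fix $g\in\mathcal G$ and let $v_i=\rho^iV(g)$. By (A.2),
$$\mathbb P\big(Z_g\ge x\bar V(g),\ v_i\le\bar V(g)<v_{i+1}\big)\le\mathbb P\big(Z_g\ge xv_i,\ W(g)\le\rho v_i\big)\le(\ln n)^{-\beta}.$$
A total of $O(\ell)$ such intervals covers $[V(g),V(g)\ln n]$. Moreover, $\mathbb EW^2(g)=\mathbb EZ_g^2\le2V^2(g)$, so $\mathbb P(W(g)>V(g)\ln n)\le2(\ln n)^{-2}$.

Summing over $\mathcal G$ gives $O(\ell^7(\ln n)^{1-\beta}+\ell^6/\ln n)$, which tends to zero uniformly over $\mathcal S_n$.

**(ii)** Fix an integer $r$ with $(1-1/r)^{1/2}>1-\delta$, and let $m=\min(\bar p_n,\lfloor n^{1/3}\rfloor)$. For each $j\le m$, place $r$ pairs of dates at distance $j$, with any two pairs separated by more than $m$. Let $|u_t|=1$ at these dates and $|u_t|=h$ elsewhere. For fixed $n$, the statistics of order at most $m$ are continuous at $h=0$, and there are finitely many sign patterns. It thus suffices to treat $h=0$.

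The $T_j^2-1$, $j\le m$, are then i.i.d., bounded and centered, with variance $2(1-1/r)$. Replacing $\omega_j$ by one changes $Z_p$ by $O(m^2/n)=o(1)$. The theorem of Darling and Erdős (1956) implies that
$$\max_{2\le p\le m}\frac{Z_p}{(2p)^{1/2}}=\big((1-1/r)^{1/2}+o_{\mathbb P}(1)\big)(2\ell)^{1/2}.$$
In particular, the maximizer diverges in probability.

Also, $W^2(p)$ is at most a sum of $p$ i.i.d. variables with mean $2(1-1/r)$. By the strong law, $\widetilde V^2(p)\le2p$ at the maximizer with probability tending to one. Hence $\mathbb P(\tilde p\ne1)\to1$. $\square$

### A.5. Proof of Theorem 4

Let $\Lambda=(\ln n)^{8/\nu}$ and $L=\Lambda^2\ln^2n$, and take $x,\rho,\beta$ as in Section A.4. The orders $p\le2L^2$ and $p>n/L$ meet $O(\ell)$ dyadic blocks. By Lemmas A.3 and A.4, it suffices to show that, uniformly in $g\in[L^2,n/L]$,
$$\mathbb P(Z_g\ge xV(g))\le C(\ln n)^{-2}+(\ln n)^{-\beta+o(1)}.\tag{A.4}$$

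**Step 1: large products carry little weight.** Let $\pi_j=\sum_ta_{jt}^2\mathbb I(na_{jt}^2>\Lambda)$. We show that $\mathbb E\pi_j\le C(\ln n)^{-2}$ for $L<j\le n/L$.

Put $h_t=\min(e_t^2,1)$ under M-1 and $h_t=\min(u_t^2,1)$ under M-2. Then $w_j\ge\sum_{t>j}h_th_{t-j}$. By independence or mixing, this sum has mean at least $2c_1n$ for some $c_1>0$, and variance at most $Cnj$. Therefore $\mathbb P(w_j<c_1n)\le C/L$.

When $w_j\ge c_1n$, we have $\pi_j\le\sum_t\phi(y_{jt})$, where
$$\phi(y)=\min\Big(1,\frac{y^2}{c_1n}\Big)\mathbb I(y^2>c_1\Lambda)\le\frac{C|y|^{2+\nu/2}}{n\ln^2n}.$$
Under M-1, the claim follows from $2|y_{jt}|^{2+\nu/2}\le|u_t|^{4+\nu}+|u_{t-j}|^{4+\nu}$.

Under M-2, replace $u_{t-j}$ by an independent copy. Since $0\le\phi\le1$, this changes $\mathbb E\phi(y_{jt})$ by at most $Ce^{-cL}=o(n^{-2})$. The independent product has a finite moment of order $2+\nu/2$, so the claim follows again.

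As $\pi_j\le1$ and $g\ge L^2$, we conclude that $\sum_{j\le g}\mathbb E\pi_j\le Cg(\ln n)^{-2}$.

**Step 2: truncation.** Let $\bar x_{jt}=x_{jt}\mathbb I(na_{jt}^2\le\Lambda)$, and define
$$N_{jt}=\sum_{s<t-g}\bar x_{js},\qquad d_t'=2\sum_{j=2}^g\omega_j\bar x_{jt}N_{jt},\qquad Z'=\sum_td_t'.$$
Each term of $Z_g-Z'$ either contains a discarded product or has $t-s\le g$. By Lemma A.1,
$$\mathbb E(Z_g-Z')^2\le8\sum_{j\le g}\big(\mathbb E\pi_j+g\Lambda/n\big)\le Cg(\ln n)^{-2}.$$
Thus $\mathbb P(|Z_g-Z'|>V(g))\le C(\ln n)^{-2}$.

**Step 3: the quadratic variation.** Write $\sum_td_t'^2=D+\sum_tO_t$, where
$$D=4\sum_{j=2}^g\omega_j^2\sum_t\bar x_{jt}^2N_{jt}^2,\qquad O_t=8\sum_{2\le j<k\le g}\omega_j\omega_k\bar x_{jt}\bar x_{kt}N_{jt}N_{kt}.$$
We have $\mathbb E_\varepsilon D\le V^2(g)$. The variable $(D-\mathbb E_\varepsilon D)/4$ has the form in Lemma A.1, so $\mathbb E(D-\mathbb E_\varepsilon D)^2\le64g$.

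The product $\bar x_{jt}\bar x_{kt}$ has sign $\varepsilon_{t-j}\varepsilon_{t-k}$, whereas $N_{jt}$ involves only signs dated before $t-g$. Hence $O_t$ has mean zero given those earlier signs, and $\mathbb E_\varepsilon O_tO_{t'}=0$ for $|t-t'|\ge g$.

By (A.1), $\mathbb E_\varepsilon N_{jt}^4\le C$. Orthogonality of the $\varepsilon_{t-j}\varepsilon_{t-k}$ then gives $\mathbb E_\varepsilon O_t^2\le Cg^2\Lambda^2/n^2$. Therefore
$$\mathbb E\Big(\sum_tO_t\Big)^2\le Cg^3\Lambda^2/n\le Cg^2(\ln n)^{-2}.$$
Chebyshev's inequality yields $\mathbb P(\sum_td_t'^2>\rho^2V^2(g))\le C(\ln n)^{-2}$. Applying (A.2) to $Z'$ with $z=(x-1)V(g)$ and $v=\rho V(g)$ proves (A.4). $\square$

### A.6. Proof of Theorem 5

Let $p=P_n$, $\mu=n\sum_{j=1}^pR_j^2$ and $Q=\sum_{j=1}^p\omega_j(T_j^2-1)$. By the definitions of the selected orders,
$$\min(S_{\hat p},S_{\tilde p})\ge S_1+Z_p-\gamma_n\widetilde V(p)\ge Q-\gamma_n\widetilde V(p).\tag{A.5}$$

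Let $\Delta_j=\mathbb Ew_j/w_j-1$. Lemma A.5(a) gives $\sum_{j\le p}(w_j/\mathbb Ew_j-1)^2=O_{\mathbb P}(p/n)=o_{\mathbb P}(1)$, and hence $\sum_{j\le p}\Delta_j^2=O_{\mathbb P}(p/n)$. Since $Q-Q_0=\sum_j\lambda_j\Delta_jM_j^2$,
$$|Q-Q_0|\le C\mu\max_j|\Delta_j|+\frac Cn\Big(\sum_j\Delta_j^2\Big)^{1/2}\Big(\sum_j(M_j-\mathbb EM_j)^4\Big)^{1/2}=o_{\mathbb P}(\mu+p^{1/2}).$$
As $\mu/p^{1/2}\to\infty$, Lemma A.5(b) gives $Q\ge(c-o_{\mathbb P}(1))\mu$.

Next, $d_t(p)=2\sum_{j=2}^p\lambda_j(1+\Delta_j)y_{jt}M_{jt}$, so
$$W^2(p)\le8\sum_t\Big(\sum_{j=2}^p\lambda_jy_{jt}M_{jt}\Big)^2+8\Big(\sum_{j=2}^p\Delta_j^2\Big)\sum_t\sum_{j=2}^p\lambda_j^2y_{jt}^2M_{jt}^2 .$$
Lemma A.5(c) bounds the first sum. Averaging that bound over independent signs $b_j$ also gives $\sum_j\mathbb E[y_{jt}^2M_{jt}^2]\le Cn(p+\mu)$, which bounds the second. Thus $W^2(p)=O_{\mathbb P}(p+\mu)$.

If $p\le\ln n$, then $\gamma_n\widetilde V(p)\le\gamma_n(2p)^{1/2}=o(\mu)$. If $p>\ln n$, then $\gamma_n^2=O(\gamma_np^{1/2})=o(\mu)$, and so
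$$\gamma_n\widetilde V(p)=O_{\mathbb P}(\gamma_np^{1/2}+\gamma_n\mu^{1/2})=o_{\mathbb P}(\mu).$$
In both cases (A.5) diverges, while the critical value is bounded. Finally, $\mu\ge nN_n\rho_n^2R_0^2$ gives the second condition in the theorem. $\square$

## Supplementary Material B: proofs of intermediary results

### B.1. Proof of Lemma A.1

With $k=t-s$, the term indexed by $(j,s,t)$ carries the monomial $\varepsilon_t\varepsilon_{t-j}\varepsilon_{t-k}\varepsilon_{t-j-k}$. When $j=k$, this reduces to $\varepsilon_t\varepsilon_{t-2j}$.

In either case the monomial is nonconstant, and it determines $t$ and the unordered pair $\{j,k\}$. Each monomial thus occurs at most twice, and distinct monomials are orthonormal. This proves the first bound. The second follows from $\sum_{s<t}a_{js}^2a_{jt}^2\le1/2$. $\square$

### B.2. Proof of Lemma A.2

We use induction on $m$; the case $m=1$ is immediate. Let $G=\sum g_i$, and choose $h$ with $\sum_{i<h}g_i\le G/2$ and $\sum_{i>h}g_i\le G/2$.

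The maximum is at most $|Y_1+\dots+Y_h|$ plus the larger of the two maxima formed within $\{i<h\}$ and $\{i>h\}$. Its norm is therefore at most $G^{1/2}+2^{1/q}\cdot7(G/2)^{1/2}\le7G^{1/2}$. $\square$

### B.3. Proof of Lemma A.3

On the block $(m/2,m]$, $m=2^k$, we have $V(p)\ge\sqrt m/4$. Let $q=c\min(\gamma,\gamma^{1/2}m^{1/4})$ with $c$ small.

If $q\ge4$, Theorem 1 and Markov's inequality bound the probability of an exceedance in this block by $e^{-q}$. The bound $e^{4-q}$ thus holds in all cases. Summing over the blocks gives at most
$$e^4\Big(De^{-c\gamma}+\sum_{k\ge1}e^{-c\sqrt\gamma\,2^{k/4}}\Big)\le C\big(De^{-c\gamma}+e^{-c\sqrt\gamma}\big).\qquad\square$$

### B.4. Proof of Lemma A.4

Let $g_0=2$ and $g_{i+1}=g_i+\lfloor g_i\ell^{-6}\rfloor+1$. There are $O(\ell^6\ln n)$ such points below $n$. Let $g(p)$ be the largest one not exceeding $p$, so that $p-g(p)\le g(p)\ell^{-6}$.

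Condition on the magnitudes. The vector $d(p)=(d_t(p))_{t\le n}$ has Euclidean norm $W(p)$ and degree at most four. By martingale orthogonality and Lemma A.1,
$$\mathbb E_\varepsilon|d(p')-d(p)|^2=\mathbb E_\varepsilon(Z_{p'}-Z_p)^2\le4|p'-p|.$$
With $q=2\ell$ and $n$ large, (A.1) and Lemma A.2 give
$$\Big\|\max_{p:\,g(p)=g}\big(|Z_p-Z_g|+|d(p)-d(g)|\big)\Big\|_q\le Cq^2(g\ell^{-6})^{1/2}\le CV(g)/\ell .$$
The maximum exceeds $e$ times this bound with probability at most $e^{-q}=(\ln n)^{-2}$. A union bound over the grid completes the proof. $\square$

### B.5. Proof of Lemma A.5

We expand moments and cumulants of products as sums, over partitions, of products of cumulants of $\{u_t\}$ (Brillinger, 2001, Theorem 2.3.2). Partitions with a singleton vanish.

Stationarity and summability give the following *counting rule*. Suppose at most $N$ values of the summation indices produce any prescribed list of date differences within the blocks of a partition. Then the absolute contributions of that partition sum to at most $CN$.

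**Preliminary bounds.** In $\operatorname{Cov}(y_{js},y_{kt})$, the four dates form either one block or two crossing pairs. Given $(j,s)$, the differences determine $(k,t)$. Thus
$$\sum_k|\operatorname{Cov}(M_j,M_k)|\le Cn.\tag{B.1}$$
For fixed $j,k$, an indecomposable partition determines the four time indices in $\operatorname{Cum}(M_j,M_j,M_k,M_k)$ up to a common shift. Thus
$$|\operatorname{Cum}(M_j,M_j,M_k,M_k)|\le Cn.\tag{B.2}$$

**(a)** Every partition contributing to $\operatorname{Cov}(y_{js}^2,y_{jt}^2)$ determines $t-s$, so $\operatorname{Var}(w_j)\le Cn$. The fourth-moment bound follows from (B.1) and (B.2).

**(b)** We have $\mathbb EM_j^2-\mathbb Ew_j=\sum_{s\ne t}\mathbb E[y_{js}y_{jt}]$, where, for $s,t>j$,
$$\mathbb E[y_{js}y_{jt}]=R_j^2+R_{t-s}^2+R_{t-s-j}R_{t-s+j}+\operatorname{Cum}(u_s,u_{s-j},u_t,u_{t-j}).$$
The first term contributes at least $c\mu$ to $\mathbb EQ_0$, and the second is nonnegative. In each of the last two, the differences determine $j$ and $t-s$. Their absolute sum over $(j,s,t)$ is therefore at most $Cn$. This proves $\mathbb EQ_0\ge c\mu-C$.

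Let $\bar M_j=M_j-\mathbb EM_j$. Up to a constant,
$$Q_0=2\sum_j\lambda_j(n-j)R_j\bar M_j+\sum_j\lambda_j\bar M_j^2 .$$
By (B.1), the covariance matrix of the $M_j$ has operator norm at most $Cn$. The first sum thus has variance at most $C\mu$. For the second, use
$$\operatorname{Cov}(\bar M_j^2,\bar M_k^2)=2\operatorname{Cov}(M_j,M_k)^2+\operatorname{Cum}(M_j,M_j,M_k,M_k).$$
By (B.1) and (B.2), its variance is at most $C(p+p^2/n)\le Cp$.

**(c)** Split $M_{jt}$ into its mean, which is at most $n|R_j|$ in absolute value, and its centered part $\bar M_{jt}$. The counting rule gives $\sum_k|\mathbb E[y_{jt}y_{kt}]|\le C$, because the block containing the date $t-k$ determines $k$. The means therefore contribute at most $Cn^2\sum_jR_j^2=Cn\mu$.

It remains to show that
$$\sum_{j,k\le p}\big|\mathbb E[y_{jt}y_{kt}\bar M_{jt}\bar M_{kt}]\big|\le Cnp.$$
The indices are $(j,k,s,r)$. The eight dates form the groups $G_0=(t,t-j,t,t-k)$, $G_1=(s,s-j)$ and $G_2=(r,r-k)$. Centering removes the partitions in which $G_1$ or $G_2$ is a block. Two cases remain.

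- Some block meets both $G_0$ and $G_1\cup G_2$. Then $G_1$ and $G_2$ are both linked to $G_0$, directly or through each other. Given $(j,k)$, the differences determine $(s,r)$, so $N\le p^2\le np$.
- No block meets both. Then $G_1\cup G_2$ is one block or two crossing pairs. Given $(j,s)$, the differences determine $(k,r)$, so $N\le np$.

The counting rule gives the bound. $\square$
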